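# A Signal Threshold for Coordinate Descent in Large-Scale Partially Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The large-scale partially functional linear model is fitted by cyclic coordinate descent, started at zero, on a folded concave criterion whose fitted components are scaled by $n^{-5/9}$ instead of the customary $n^{-1/2}$. We ask what this exponent buys. Let $a$ be the reciprocal concavity of the rescaled penalty, and suppose that the design is Gaussian and the truncation size exceeds the log dimension. We show that the algorithm attains the group-sparse rate whenever the signal-to-noise ratio is below a constant times $a^2$. It needs no side constraint or warm start, although spurious minima lie below its starting value once this ratio is of order $a$. The order $a^2$ is sharp: beyond it, even with independent predictors, the algorithm can converge to an interpolating fit, and the subsequent bootstrap test rejects every inactive curve. The scale $n^{-\xi}$ thus accommodates order $n^{4\xi-2}$ active predictors of unit strength, or $n^{2/9}$ when $\xi=5/9$.

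*Key words and phrases:* Coordinate descent, folded concave penalty, heterogeneous errors, high dimensions, spurious local minima.

## 1. Introduction

Imaging studies often record many curves $X_{ij}$ and many scalar covariates $Z_{il}$ on each subject. A linear model for a response is then

$$Y_i=\sum_{j=1}^{p}\int_T X_{ij}(t)\beta_j(t)\,dt+\sum_{l=1}^{d}Z_{il}\gamma_l+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Kong et al. (2016) study this model for fixed $p$, and Xue and Yao (2021) study it for large $p$ without scalars. Xue and Yao (2024) let both dimensions grow exponentially and allow heterogeneous errors. They represent each curve by $s$ scores in a fixed basis and base their inference on a local minimum of

$$Q(f)=\frac1{2n}\Big\|Y-\sum_{j=1}^{p+d}f_j\Big\|_2^2+\sum_{j=1}^{p+d}\rho_{\lambda_n}\big(n^{-\xi}\|f_j\|_2\big),\qquad \xi=\frac59. \tag{1.2}$$

Here $f_j\in\mathbb R^n$ is the fitted contribution of predictor $j$, and $\rho$ is a penalty such as the SCAD (Fan and Li (2001)) or the MCP (Zhang (2010)).

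Their theory covers local minima in an $\ell_1$ ball. Their algorithm starts at zero, cycles through all predictors, and never enforces that constraint. Without the constraint, $Q$ has local minima that interpolate the data. It is therefore natural to ask which kind of minimum the algorithm finds, and how the answer depends on the unusual exponent $\xi$.

Existing statistical guarantees concern other algorithms. Loh and Wainwright (2015) enforce a side constraint. Wang, Kim and Li (2013), Fan, Xue and Zou (2014) and Feng and Zhang (2019) solve sequences of convex problems, and Wang, Liu and Zhang (2014) follow a regularization path. For coordinate descent itself, Breheny and Huang (2011) and Mazumder, Friedman and Hastie (2011) study numerical convergence. The closest work is Zhao, Liu and Zhang (2018). They note that the plain cyclic method lacks a statistical guarantee, and they obtain one by adding warm starts and modified active-set rules that keep every iterate sparse.

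Our contribution is a guarantee for the plain method started at zero, together with a matching failure result. There are three difficulties. First, the iterates are not sparse: one sweep can activate more coefficients than there are observations. Second, descent alone cannot give the right threshold, because bad local minima may lie far below $Q(0)$. We show that the early updates spread the response thinly over many predictors, which lowers $Q$ from quadratic to linear order in the size of the response. Third, a proof of failure must follow the iterates for all time, since no barrier in $Q$ holds them at a bad point.

Several ingredients have precedents. That stationary points with small objective value are accurate goes back to Zhang and Zhang (2012) and Liu et al. (2017). The view of backfitting as a product of projections is classical (Buja, Hastie and Tibshirani (1989)), and the contraction of random products underlies Strohmer and Vershynin (2009). We also use leave-one-out comparisons, as in El Karoui et al. (2013), and a finite-length argument of Łojasiewicz type (Attouch, Bolte and Svaiter (2013)).

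Section 2 gives the guarantee in Theorem 1. Section 3 proves sharpness in Theorem 2 and treats arbitrarily many curves in Theorem 3. Appendix A lists the model conditions, and Appendix B describes the penalties and the algorithm. All lemmas and proofs are in the Supplementary Material that follows them.

## 2. Model Estimation by Coordinate Descent from Zero

Number the $m=p+d$ predictors as blocks, with the curves first. Let $\mathcal V_j\subset\mathbb R^n$ be the span of the $s$ score columns of a curve, or of the single column of a scalar. Let $U_j$ be the orthogonal projection onto $\mathcal V_j$. We use the norm $\|v\|=n^{-1/2}\|v\|_2$ and its inner product. For $f=(f_j)$ with $f_j\in\mathcal V_j$, write

$$f_+=\sum_jf_j,\qquad |f|_1=\sum_j\|f_j\|,\qquad |f|_2^2=\sum_j\|f_j\|^2 .$$

Model (1.1) becomes $Y=f^*_++e$, where $e$ is the sum of $\epsilon$ and the truncation remainder. Let $S$ be the set of active blocks and $k=|S|\ge1$. The oracle estimator $f^o$ is the least squares fit on $S$.

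For a general exponent $\xi$, the penalty in (1.2) is $\sum_j\varrho(\|f_j\|)$, with $\varrho(x)=\rho_{\lambda_n}(n^{1/2-\xi}x)$. If the SCAD or MCP has shape parameter $a_0$, then $\varrho$ has slope $\lambda$ at zero and is constant beyond $\tau$, where

$$\lambda=n^{1/2-\xi}\lambda_n,\qquad \tau=a\lambda,\qquad a=a_0n^{2\xi-1}. \tag{2.1}$$

Once $\lambda$ is tuned, the exponent therefore acts only through $a$. Define

$$K=\frac ns,\qquad N=\frac n{s+\log m},\qquad \Gamma=\frac{\|Y\|}{\tau K^{1/2}}. \tag{2.2}$$

An irrelevant curve visited at the start of the algorithm acquires a fit of size about $\|Y\|/K^{1/2}$. The observable index $\Gamma$ compares this size with the point at which the penalty stops shrinking.

Let $M=2\lceil C_0K\rceil$, with the constant $C_0\ge1$ from Lemma 1, and let $J=\lceil\log_2(2+a\Gamma)\rceil$. We consider the dimensions

$$p\ge MJ\qquad\text{or}\qquad p\ge M\ge 2d. \tag{2.3}$$

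When $\|Y\|/\lambda$ is polynomial in $n$, the first case holds as soon as $ps$ exceeds a multiple of $n\log n$. Write $f^t$ for the iterate of Algorithm 1 after $t$ sweeps. Conditions (A1)–(A3) and (B1)–(B2) are given in the appendices.

**Theorem 1.** *Under conditions* (A1)–(A3) *and* (B1)–(B2)*, there are constants $c,C>0$, depending only on $c_1$, for which the following holds with probability tending to one, simultaneously in $\tau$. If* (2.3) *holds, $k\le cN$, $a\ge C$ and*

$$\Gamma\le \frac{c\,s}{s+\log m}, \tag{2.4}$$

*then:*

1) *Every sweep $t\ge J$ with $|f^t-f^{t-1}|_1\le\lambda/8$ satisfies*
$$|f^t-f^*|_2\le C\lambda k^{1/2},\qquad |f^t-f^*|_1\le C\lambda k .$$
*At most $64m\|Y\|^2/\lambda^2$ sweeps miss this tolerance.*

2) *If also $\min_{j\in S}\|f_j^o\|\ge\tau$, then $f^t\to f^o$ as $t\to\infty$.*

The active predictors may occupy any positions in the cycle. By Lemma 1, part 1) bounds the $\ell_2$ and $\ell_1$ errors of the standardized coefficients by $C\lambda k^{1/2}$ and $C\lambda s^{1/2}k$. These bounds have the form of Theorem 1 of Xue and Yao (2024), but they apply to the computed estimator. Moreover, their condition (A4.2) requires $\lambda\gg n^{1/18}B_n(s/n)^{1/2}$, where $B_n$ is the radius of the side constraint. Here $\lambda$ may have the usual order $\sigma\{(s+\log m)/n\}^{1/2}$.

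With this choice of $\lambda$ and $s\ge\log m$, condition (2.4) reads

$$\|Y\|^2/\sigma^2\lesssim a^2 .$$

An argument that uses only $Q(f^t)\le Q(0)$ cannot go beyond order $a$. To see this, take any $\lfloor K\rfloor+1$ curves. Almost surely they span $\mathbb R^n$ and admit a linear relation involving each of them. Adding a large multiple of the relation to an interpolating fit gives a local minimum that is arbitrarily far from $f^*$ and has value at most $(K+1)\lambda\tau\asymp a\sigma^2$. Hence, for $a\ll\|Y\|^2/\sigma^2\ll a^2$, there are bad minima below the starting value, and the algorithm avoids them.

Because Theorem 1 is simultaneous in $\tau$, the fixed exponent can be replaced by the rule

$$\tau=C\max\{\lambda,\ \|Y\|K^{1/2}/N\}.$$

The proof also applies to exact blockwise minimization for the SCAD and MCP, with twice the bound on the number of sweeps. Taking $s=1$ then covers ordinary sparse regression, in the range $\|Y\|^2/\sigma^2\lesssim a^2/\log m$.

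## 3. Failure beyond the Threshold and Its Effect on Inference

The threshold is already attained by independent predictors.

**Model I.** All retained standardized scores and scalars are independent standard normal variables, $s\ge4\log n$, and $\gamma=0$. There are $k=o(K)$ active curves, in positions $p_0+1,\dots,p_0+k$, where $p_0=\lfloor K/256\rfloor$. Their slopes lie in the span of the retained basis functions, and each term $\int X_{ij}\beta_j$ has variance one.

**Theorem 2.** *Assume* (A1)–(A3)*,* (B1)–(B2) *and Model I. Let $C_1K\le p\le C_2K$, where $C_1$ is a sufficiently large absolute constant. There are $c,C>0$, depending only on $C_2$, for which the following holds with probability tending to one. If $\Gamma\ge C$, and either $d=0$ or $8\|Y\|^2\log(n+d)\le n\lambda^2$, then:*

1) *The iterates converge to a local minimum $\hat f$ of $Q$ with*
$$\hat f_+=Y,\qquad \min_{j\le p}\|\hat f_j\|>\tau,\qquad |\hat f-f^*|_2\ge c\|Y\| .$$

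2) *The test* (3.11) *of Xue and Yao (2024), computed from $\hat f$ with $\lambda_n^*$ as in their condition* (A4.3)*, rejects $H_0:\beta_j=0$ for every inactive curve $j$, at every level $\alpha\in(0,1)$.*

With $d=0$, Model I satisfies (2.3), so both theorems apply to the same design. The condition on $d$ also admits exponentially many scalars when $s/k$ is a positive power of $n$ and $\sigma\asymp1$.

**Corollary 1.** *Use the SCAD or MCP with fixed $a_0$ and $\xi>1/2$. Assume* (A1)–(A3)*,* (2.3)*, $s\ge\log m$, $ks=o(n)$, $\sigma\asymp1$ and $\lambda\asymp(s/n)^{1/2}$, and let $\|Y\|^2\asymp k$ with probability tending to one. If $k/n^{4\xi-2}\to0$, then all limit points of Algorithm 1 have $|\cdot|_2$ error $O_P\{(ks/n)^{1/2}\}$. If $k/n^{4\xi-2}\to\infty$, then in the setting of Theorem 2 with $d=0$, the error is at least of order $k^{1/2}$ and the size of the test tends to one.*

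Indeed, (2.1) and (2.2) give $\Gamma^2\asymp k/n^{4\xi-2}$. The exponent $5/9$ thus corresponds to $n^{2/9}$ active predictors. This does not contradict Xue and Yao (2024), whose larger penalty level keeps $\Gamma$ small.

The next result lets the number of curves be exponentially large and allows any $s\ge1$.

**Theorem 3.** *Assume* (A1)–(A3) *and* (B1)–(B2)*, and let the first $M$ curves be inactive. There are $c,C>0$, depending only on $c_1$, for which the following holds with probability tending to one whenever $p\ge MJ$ and $\Gamma\ge C$.*

1) *If the algorithm is stopped at the first sweep with $|f^t-f^{t-1}|_2\le\mathrm{tol}$, where*
$$\mathrm{tol}\ge C\lambda K^{1/2}\,\Gamma^{-1}\log(1+\Gamma),$$
*then its output satisfies $|f^t-f^*|_2\ge c\|Y\|$.*

2) *Suppose that the retained scores of the first $M$ curves are mutually independent and jointly independent of $Y$. If $\Gamma\ge K^4$, then $f^t$ converges to some $\hat f$ with $\hat f_+=Y$ and $|\hat f-f^*|_2\ge c\|Y\|$.*

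When $\lambda\asymp\sigma K^{-1/2}$ and $\Gamma\to\infty$, part 1) covers every tolerance that is a fixed multiple of $\sigma$, however small. Such a tolerance is still looser than the one in Theorem 1.

Two gaps remain. We prove failure of the exact limit at bounded $\Gamma$ only for $p\asymp n/s$. This shows that (2.4) cannot be improved over the class in Theorem 1 when $s\ge\max(\log m,4\log n)$, but for much larger $p$ our result on the limit needs $\Gamma\ge K^4$. Also, when $s\ll\log m$, we do not know whether the factor $s/(s+\log m)$ in (2.4) is necessary.

## Appendix

### A. Conditions on the Model

Let $G_j$ be the design matrix of block $j$, with every score divided by its population standard deviation, and let $G=(G_1,\dots,G_m)$.

**Condition A1.** The rows of $G$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[c_1^{-1},c_1]$ for a constant $c_1\ge1$.

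**Condition A2.** The error vector is independent of the predictors, and $E\exp(v^\top\epsilon)\le\exp(\sigma^2\|v\|_2^2/2)$ for all $v\in\mathbb R^n$.

**Condition A3.** We have $N\to\infty$ and $p\ge M$. The level $\lambda$ is nonrandom, $\lambda\ge32\sigma N^{-1/2}$, and $E\|e-\epsilon\|^2=o(\lambda^2)$.

Condition (A1) is the Gaussian case of (A2.4) in Xue and Yao (2024), and it does not restrict the decay of the score variances. Condition (A2) holds for independent sub-Gaussian errors with different distributions. The bound on the truncation remainder in (A3) follows from their (A2.1), (A2.2) and (A3.3) when $\sigma\asymp1$.

### B. Regularizers and Algorithm

We assume that $a=\tau/\lambda\ge1$ and that the following conditions hold.

(B1) $\varrho(0)=0$, and $\varrho'$ is continuous and nonincreasing on $[0,\infty)$.

(B2) $\lambda(1-x/\tau)_+\le\varrho'(x)\le\lambda\min\{1,\,2(1-x/\tau)_+\}$ for $x\ge0$.

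The MCP and the SCAD with $a_0\ge2$ satisfy both. Writing $\varrho_\infty=\varrho(\tau)$, these conditions imply that $\varrho$ is subadditive, that $\lambda\tau/2\le\varrho_\infty\le\lambda\tau$, and that

$$\varrho(x)\le\lambda\min(x,\tau),\qquad \varrho(x)\ge\tfrac34\lambda x\ \ (x\le\tau/2),\qquad \varrho_\infty-\varrho(x)\le a\varrho'(x)^2. \tag{B.1}$$

The last inequality follows from $\varrho_\infty-\varrho(x)\le(\tau-x)_+\varrho'(x)$.

**Algorithm 1** (Xue and Yao (2024)).

(i) Set $f=0$.

(ii) For $j=1,\dots,m$ in turn, compute $r=Y-f_+$, $P=f_j+U_jr$ and $w=\varrho'(\|f_j\|)$. Replace $f_j$ by $(1-w/\|P\|)_+P$, read as zero if $P=0$.

(iii) Repeat the sweep (ii).

The published version uses centered data, for which its recentering step has no effect. An isometry identifies centered data with $n-1$ observations that again satisfy (A1)–(A2), so we omit centering.

## Supplementary Material

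### S1. Auxiliary Lemmas

Constants $c,C$ may change from line to line. We use three published inequalities.

**(F1)** The singular values of an $n\times l$ standard Gaussian matrix lie within $l^{1/2}+x$ of $n^{1/2}$, except with probability at most $2e^{-x^2/2}$ (Davidson and Szarek (2001)).

**(F2)** Under (A2), a fixed matrix $A$ of rank at most $l$ and norm at most one satisfies $\|A\epsilon\|_2^2\le\sigma^2\{l+2(lx)^{1/2}+2x\}$, except with probability at most $e^{-x}$ (Hsu, Kakade and Zhang (2012)).

**(F3)** Let $U$ project onto a uniformly random $l$-dimensional subspace, let $v\ne0$ be fixed, and put $R=n\|Uv\|^2/(l\|v\|^2)$. Then $(xe^{1-x})^{l/2}$ bounds $P(R\le x)$ for $x<1$ and $P(R\ge x)$ for $x>1$ (Dasgupta and Gupta (2003)).

Call $M$ cyclically consecutive blocks a *run* if at least half of them are curves. Put $k_0=\lfloor N/64\rfloor$.

**Lemma 1.** *If $C_0$ is large enough in terms of $c_1$, the following hold with probability tending to one.*

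(a) *For every set $A$ of at most $k_0$ blocks, the singular values of $n^{-1/2}G_A$ lie in $[(4c_1)^{-1/2},(4c_1)^{1/2}]$. Consequently, $|g|_2/(4c_1)\le\|g_+\|\le4c_1|g|_2$ for every $g$ supported on $A$.*

(b) *For all $g$, $\|g_+\|\ge|g|_2/(4c_1)-CN^{-1/2}|g|_1$.*

(c) *The ordered product of the $I-U_j$ over any run has operator norm at most $1/2$.*

(d) *$\max_j\|U_je\|\le\lambda/8$ and $\max_j\|U_j(Y-f_+^o)\|\le\lambda/8$.*

*Proof.* For (a), apply (F1) with $x=n^{1/2}/4$. There are at most $m^{k_0}\le e^{n/64}$ sets of size $k_0$, and each has at most $n/64$ columns.

For (b), sort the blocks by decreasing $\|g_j\|$ and cut them into sets $A_0,A_1,\dots$ of size $k_0$. Then $\sum_{i\ge1}|g_{A_i}|_2\le k_0^{-1/2}|g|_1$. Apply the lower bound in (a) to $A_0$ and the upper bound to the other sets.

For (c), fix a run and a starting vector, and follow its successive projections. Condition on the earlier blocks of the run. The current direction $v$, with $\|v\|_2=1$, is then fixed. If the next block $j$ is a curve, $G_j^\top v$ is Gaussian with covariance at least $c_1^{-1}I_s$. Its density is at most $(c_1/2\pi)^{s/2}$, and a ball of radius $(xs)^{1/2}$ has volume at most $(2\pi ex)^{s/2}$. For $x=e^{-9}/c_1$, the event $\|G_j^\top v\|_2^2\le xs$ therefore has conditional probability at most $e^{-4s}$.

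Put $W=M/2$. The probability that this event occurs for at least half of the first $W$ curves is at most $2^We^{-2sW}\le e^{-C_0n}$. On the event in (a), each of the other curves removes a fraction at least $xs/(4c_1n)$ of the squared norm. The squared norm thus shrinks by a factor $\exp\{-xC_0/(8c_1)\}\le1/16$. A union bound over at most $m$ runs and a $1/2$-net of $5^n$ starting vectors proves (c).

For (d), let $\Pi$ project onto the span of the active blocks, so that $Y-f^o_+=(I-\Pi)e$. Apply (F2), given the design, to $U_j$ and $U_j(I-\Pi)$ with $x=2(s+\log m)$. The contribution of $\epsilon$ is at most $3\sigma N^{-1/2}\le3\lambda/32$ for all $j$. That of $e-\epsilon$ is $o_P(\lambda)$. ∎

**Lemma 2.** (a) *Suppose that an update changes $(f_j,r)$ to $(f_j',r')$, with weight $w$ and step $\delta=f'_j-f_j$. Then $Q$ decreases by at least $\|\delta\|^2/2$, and $u=U_jr'$ satisfies*

$$r'=(I-U_j)r+u,\qquad \delta=U_jr-u,\qquad \|u\|\le w\le\lambda,\qquad \langle u,f_j'\rangle=w\|f_j'\|. \tag{S.1}$$

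(b) *Suppose that $x_i=(I-U_{j_i})x_{i-1}+u_i$ with $u_i\in\mathcal V_{j_i}$ for $1\le i\le l$, and let $T$ be the product of these projections. Then*

$$\|x_l-Tx_0\|^2\le\sum_i\|u_i\|^2,\qquad \sum_i\|U_{j_i}x_{i-1}\|^2\le\|x_0\|^2+\sum_i\|u_i\|^2 .$$

*Proof.* For (a), note that $u=P-f_j'$, which gives (S.1). The new block minimizes the 1-strongly convex function $\|P-g\|^2/2+w\|g\|$ over $\mathcal V_j$. Up to an additive constant, this function majorizes $Q$ in block $j$ and agrees with it at $f_j$, because $\varrho$ is concave.

For (b), orthogonality gives $\|x_i\|^2=\|x_{i-1}\|^2-\|U_{j_i}x_{i-1}\|^2+\|u_i\|^2$. Summing proves the second bound. The first follows from the same identity for the recursion started at zero. ∎

For exact block minimization with the SCAD or MCP and $a\ge4$, the block objective is $1/2$-strongly convex. Then (S.1) holds with $w=\varrho'(\|f_j'\|)$, and the decrease is at least $\|\delta\|^2/4$. The proof of Theorem 1 needs nothing else about the update.

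**Lemma 3.** *On the event of Lemma 1, if* (2.3) *holds, then after at most $MJ$ updates*

$$Q\le H:=CK\lambda\tau\log(1+\Gamma).$$

*Proof.* By (2.3), the first $MJ$ updates form $J$ runs. Put $\ell=M^{1/2}\lambda$. If a run starts with residual norm $x$, Lemmas 1(c) and 2 show that it ends with residual norm at most $x/2+\ell$. They also show that its steps satisfy $(\sum\|\delta\|^2)^{1/2}\le x+2\ell$. After $i$ runs, the residual norm is therefore at most $2^{-i}\|Y\|+2\ell$.

Let $I\le J$ be the least $i\ge0$ with $2^{-i}\|Y\|\le\ell$. For $i<I$, the steps of run $i+1$ satisfy $(\sum\|\delta\|^2)^{1/2}\le5\cdot2^{-i}\|Y\|$. By subadditivity, (B.1) and the Cauchy–Schwarz inequality, the penalty after $I$ runs is at most

$$\sum_{i<I}\lambda\min\{M\tau,\ 5M^{1/2}2^{-i}\|Y\|\}\le M\lambda\tau\sum_{i\ge0}\min(1,5\cdot2^{-i}\Gamma)\le CK\lambda\tau\log(1+\Gamma).$$

The residual norm is then at most $3\ell$. It is also at most $\|Y\|$, because $Q$ decreases. Hence the loss is at most $CM\lambda\tau\min(1,\Gamma)$. ∎

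### S2. Proofs of the Theorems

**Proof of Theorem 1.** We work on the event of Lemma 1, which does not involve $\tau$. By Lemma 3 and (2.4), $Q(f^t)\le CcN\lambda\tau$ for $t\ge J$, where $c$ is the constant in the theorem.

Let $f=f^t$ meet the tolerance, and put $r=Y-f_+$. Let $u_j$ and $w_j$ be the quantities in (S.1) during sweep $t$. The residual moves by at most $\lambda/8$ during this sweep, so $\|U_jr-u_j\|\le\lambda/8$. If $\|f_j\|\le\tau/4$, then $\|f_j^{t-1}\|\le\tau/2$, and hence $w_j\ge\lambda/2$.

Define $B=\{j\notin S:\|f_j\|>\tau/4\}$ and $A=S\cup B$. By (B.1) and the bound on $Q$, we have $|A|\le CcN$. For $\Delta=f-f^*$, we have $\Delta_+=e-r$, and so

$$\begin{aligned}\|\Delta_+\|^2&=\sum_j\langle U_je-U_jr,\Delta_j\rangle\le\frac\lambda4|\Delta|_1-\sum_j\langle u_j,\Delta_j\rangle\\&\le\frac{5\lambda}4|\Delta_S|_1+\frac\lambda4|\Delta_B|_1-\frac\lambda4|\Delta_{A^c}|_1 .\end{aligned}\tag{S.2}$$

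It follows that $|\Delta|_1\le6|\Delta_A|_1\le6|A|^{1/2}|\Delta|_2$. For small $c$, Lemma 1(b) now gives $\|\Delta_+\|^2\ge\phi|\Delta|_2^2$, with $\phi=(8c_1)^{-2}$. Since $|\Delta_B|_1\le4|\Delta|_2^2/\tau$, inequality (S.2) yields

$$\phi|\Delta|_2^2\le\tfrac54\lambda k^{1/2}|\Delta|_2+a^{-1}|\Delta|_2^2 .$$

For $a\ge4/\phi$, this proves the first bound in 1). The second follows from $|\Delta|_1\le6(k^{1/2}|\Delta|_2+4|\Delta|_2^2/\tau)$.

By Lemma 2(a), $\sum_t|f^t-f^{t-1}|_2^2\le2Q(0)=\|Y\|^2$. A sweep that misses the tolerance contributes more than $\lambda^2/(64m)$ to this sum, which completes 1).

In particular, the iterates are bounded and their steps tend to zero. By (S.1) and continuity, every limit point $f$ has $Q(f)\le CcN\lambda\tau$ and satisfies

$$\|U_jr\|\le\varrho'(\|f_j\|),\qquad\langle U_jr,f_j\rangle=\varrho'(\|f_j\|)\|f_j\| .$$

Repeat the argument with $\Delta=f-f^o$ and with $Y-f^o_+$ in place of $e$. Inequality (S.2) and the bound $\|\Delta_+\|^2\ge\phi|\Delta|_2^2$ remain valid. For $j\in S$, we now have $U_j(Y-f_+^o)=0$. Moreover, (B2) and $\|f_j^o\|\ge\tau$ give $\|U_jr\|\le2\|\Delta_j\|/a$. The contribution of $S$ to the first sum in (S.2) is thus at most $2|\Delta|_2^2/a$. Hence $\phi|\Delta|_2^2\le3|\Delta|_2^2/a$, so $\Delta=0$. ∎

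**Proof of Theorem 2.** Consider an auxiliary iteration on the curves alone. Its first sweep is that of Algorithm 1, and its later sweeps use $w=0$. We show that every block has norm greater than $\tau$ after each sweep, and then that no scalar is ever activated. This will identify the auxiliary iteration with Algorithm 1. We apply Lemma 1(a) and (c) to the curves alone, for which $k_0\ge K/128-1\ge p_0+k$.

In the first sweep, block $i$ maps $r$ to $(I-U_i)r+\pi(U_ir)$, where $\pi(x)=\lambda x/\max(\lambda,\|x\|)$. This map is nonexpansive and fixes zero. The triangle inequality also gives

$$\|\pi(x)-\pi(x')\|\le2\lambda\|x-x'\|/\|x\| . \tag{S.3}$$

Fix a curve $j$. Let $r_t$ be the residual just before its $t$th update, and let $\delta_t$ be its step. Let $\tilde r_t$ be the corresponding residual when the iteration starts from $Y-f_j^*$ and always skips block $j$. The $\tilde r_t$ are independent of $U_j$. By (F3) and $s\ge4\log n$, with probability tending to one, for all $j$ and $t$,

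$$\|U_j\tilde r_1\|\ge\frac{\|\tilde r_1\|}{2K^{1/2}},\qquad \alpha_t:=\|U_j\tilde r_t\|\le2(t/K)^{1/2}\|\tilde r_t\|. \tag{S.4}$$

By (F2), we may also assume that $\|\epsilon\|\le3\sigma\le\lambda K^{1/2}\le\|Y\|/\Gamma$. Put

$$y_t=r_t-\tilde r_t,\qquad h_j=\|f_j^*\|+K^{-1/2}\|\tilde r_1\| .$$

*Step 1: The first sweep.* We claim that, for every $j$,

$$\|U_jr_1\|\ge h_j/3,\qquad h_j\ge cK^{-1/2}\|Y\|=c\Gamma\tau. \tag{S.5}$$

For an inactive curve, $r_1=\tilde r_1$, so (S.4) gives the first bound. It also shows that the update retains a fraction at least $1-4/K$ of the squared residual norm. For large $\Gamma$, each of the first $p_0$ curves therefore receives a fit of norm at least $\|Y\|/(3K^{1/2})$.

After the active curves have been visited, the residual is $\epsilon+g_+$. Here $g$ is supported on the first $p_0+k$ blocks, and $g_j=-f_j^1$ for $j\le p_0$. Lemma 1(a) gives $\|g_+\|\ge\|Y\|/200$, so the residual norm is at least $\|Y\|/400$. The remaining curves, of which there are at most $C_2K$, reduce it by a bounded factor. This proves (S.5) for inactive curves.

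For an active curve, let $\Pi$ project onto $\mathcal V_1+\dots+\mathcal V_{j-1}$, whose dimension is at most $n/200$. By chi-square concentration, we may assume that $\|f^*_+\|\le2k^{1/2}$ and, for all active $j$, that $0.9\le\|f_j^*\|\le1.1$ and $\|\Pi f_j^*\|\le0.1$.

The vector $y_1-f_j^*$ lies in the range of $\Pi$, and $\|y_1\|\le\|f_j^*\|$ by nonexpansiveness. Hence $\|\Pi y_1\|\le\|\Pi f_j^*\|$ and $\|y_1-f_j^*\|\le0.2$, so that $\|U_jy_1\|\ge0.7$. Also, $\|Y\|\le4k^{1/2}=o(K^{1/2})$. Thus $\Gamma\tau$, $\alpha_1$ and $K^{-1/2}\|\tilde r_1\|$ are $o(1)$, and (S.5) follows.

*Step 2: The later sweeps.* Let $\kappa>0$ be a small absolute constant. Let $T$ be the product of the $I-U_i$ over the other $p-1$ curves, in cyclic order from $j+1$. For large $C_1$, Lemma 1(c) shows that $T$ has norm at most $\kappa$. For $t\ge2$,

$$\tilde r_{t+1}=T\tilde r_t,\qquad y_{t+1}=T(y_t-\delta_t).$$

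For $t=1$, Lemma 2(b) gives $\|\tilde r_2\|\le\kappa\|\tilde r_1\|+p^{1/2}\lambda$.

Between the first two updates of block $j$, the difference of the two residuals evolves by $y\mapsto(I-U_i)y+\zeta_i$, with $\zeta_i\in\mathcal V_i$. By (S.3) and (S.5), $\|\zeta_i\|\le\kappa\|U_iy\|$ for large $\Gamma$. The second bound of Lemma 2(b) gives $\sum\|\zeta_i\|^2\le4\kappa^2\|y_1-\delta_1\|^2$. Using the first bound of that lemma for $t=1$, we obtain, for every $t\ge1$,

$$\|y_{t+1}\|\le3\kappa(\|y_t\|+\|\delta_t\|),\qquad\|\delta_t\|\le\|U_jr_t\|\le\|y_t\|+\alpha_t .$$

We have $\|y_1\|\le h_j$ and $\alpha_1\le2h_j$. By (S.4), $\sum_{t\ge2}\alpha_t\le C(\kappa h_j+C_2^{1/2}\lambda)$. Summing the recursion gives

$$\sum_{t\ge2}\|\delta_t\|\le C(\kappa h_j+C_2^{1/2}\lambda),$$

with an absolute constant $C$. By (S.5), $\|f_j^1\|\ge h_j/3-\lambda$ and $\lambda\le\tau\le h_j/(c\Gamma)$. Choosing first $\kappa$ small and then $\Gamma$ large, we conclude that

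$$\|f_j^t\|\ge h_j/4>\tau\qquad\text{for all }j\le p\text{ and }t\ge1. \tag{S.6}$$

*Step 3: The scalars and the limit.* The auxiliary residual $r$ at the end of sweep $t$ has norm at most $2^{1-t}\|Y\|$ and is independent of the scalars. Apply (F3) with $x=8t\log(n+d)$. With probability tending to one, for all $t$ and all scalar blocks $l$,

$$\|U_lr\|^2\le8\|Y\|^2\log(n+d)/n\le\lambda^2 .$$

No scalar is activated, so the auxiliary iteration is Algorithm 1. Its steps are summable and its residuals tend to zero. At the limit, the loss and the scalar penalties vanish, and the curve penalties are locally constant. The limit is therefore a local minimum. Summing the squares in (S.6) over the inactive curves and using (S.5) proves 1).

*Step 4: The test.* The multiplier statistic of Xue and Yao (2024) is linear in the fitted residuals. These vanish, so its critical value is zero.

In their lasso problems (3.5), zero is the unique solution if all normalized cross-products between distinct columns are smaller than $\lambda_n^*$ in absolute value. In Model I, each cross-product is either an $N(0,1/n)$ variable or a coordinate of a uniform unit vector. Its tails are thus bounded by $2e^{-nx^2/2}$. Their condition (A4.3) and a union bound give $\hat w=0$ for every hypothesis, with probability tending to one.

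The score vector for $H_0:\beta_j=0$ then equals $G_j^\top\hat f_j$, up to an invertible diagonal factor. It is nonzero because $0\ne\hat f_j\in\mathcal V_j$, so the test rejects. ∎

**Proof of Theorem 3.** Since $p\ge MJ$, Lemma 3 gives $Q(f^1)\le H$. Its proof also shows that

$$\Big\|\sum_{j\le M}f_j^1\Big\|\ge\|Y\|/2-M^{1/2}\lambda\ge\|Y\|/4 .$$

By (F1), the matrix $(G_1,\dots,G_M)$ has operator norm at most $Cn^{1/2}$ with probability tending to one. Together with Lemma 1(a) for single blocks, this gives $\sum_{j\le M}\|f_j^1\|^2\ge c\|Y\|^2$. These curves are inactive, so

$$|f^1-f^*|_2\ge c\|Y\|. \tag{S.7}$$

*Part 1).* By Lemma 2(a), $\sum_{t\ge2}|f^t-f^{t-1}|_2^2\le2H$. Every sweep before the last moves by more than $\mathrm{tol}$. The output is therefore within $2H/\mathrm{tol}+(2H)^{1/2}$ of $f^1$. Recall that $\|Y\|=\Gamma\tau K^{1/2}$. If the constant $C$ in the theorem is large, this distance is at most half of the lower bound in (S.7).

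*Part 2).* In the first sweep, the ratios $R_j=\|U_jr\|^2/\|r\|^2$ for $j\le M$ are independent beta variables, with mean $1/K$ and second moment at most $3/K^2$. By Chebyshev's inequality and (F3), with probability tending to one,

$$\sum_{j\le M}R_j\le 2M/K,\qquad K^{-4}\le R_j\le1/2\quad(j\le M).$$

The residual norm thus stays above $c\|Y\|$ over these updates, and

$$\min_{j\le M}\|f_j^1\|\ge c\Gamma\tau K^{-3/2}-\lambda. \tag{S.8}$$

Consider a sweep $t\ge2$ at whose start the first $M$ blocks all have norm at least $\tau$. Write $Q_t=Q(f^t)$ and $D=D_t=Q_{t-1}-Q_t$. The first run halves the residual norm and does not increase the penalty, so

$$\|Y-f_+^{t-1}\|^2\le8D/3. \tag{S.9}$$

Call block $j$ *large* if $\|f_j^{t-1}\|>\tau/2$, and *small* otherwise. By (B.1), there are at most $L=3H/(\lambda\tau)\asymp K\log(1+\Gamma)$ large blocks. Let $\psi(x)$ be the distance from $x$ to $\varrho_\infty\mathbb Z$. We claim that

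$$\psi(Q_{t-1})\le CaL^2D. \tag{S.10}$$

Since $\psi\le a\lambda^2$, we may assume that $D\le c\lambda^2/L$ for a small constant $c$.

Suppose that a small block is updated while $\|r\|\le\lambda/8$. Its weight is at least $\lambda/2$. If its new value were nonzero, (S.1) would give $\|\delta\|\ge3\lambda/8$, which contradicts the bound on $D$. The block is therefore set to zero, which requires $\|f_j\|\le w+\|r\|$. Because $\varrho(\|f_j\|)\ge w\|f_j\|$, the criterion decreases by at least

$$\|f_j\|\big(w-\|r\|-\|f_j\|/2\big)\ge\lambda\|f_j\|/16 .$$

By induction along the sweep, every residual has norm at most

$$(8D/3)^{1/2}+(2LD)^{1/2}+16D/\lambda\le C(LD)^{1/2}\le\lambda/8 .$$

The three terms bound the initial residual, the steps of the large blocks and the steps of the small blocks.

It follows that the small blocks contribute at most $16D$ to $Q_{t-1}$. Each large block moves by at most $(2D)^{1/2}$ and so remains nonzero. By (S.1), its weight is $\|u\|\le C(LD)^{1/2}$. By (B.1), its penalty in $Q_{t-1}$ is within $CaLD$ of $\varrho_\infty$. Together with (S.9), this proves (S.10).

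Since $\psi$ is 1-Lipschitz, $\psi\le CaL^2D_t$ on all of $[Q_t,Q_{t-1}]$. Summing over any initial stretch of sweeps of this kind gives

$$\sum_{t\ge2}|f^t-f^{t-1}|_2\le\sum_{t\ge2}(2D_t)^{1/2}\le Ca^{1/2}L\int_0^H\psi(x)^{-1/2}\,dx\le CL^2\tau .$$

For $\Gamma\ge K^4$, the right side is of smaller order than the bound in (S.8). By induction, the first $M$ blocks never fall below $\tau$, so the inequality holds for the infinite sum. The iterates therefore converge, and their residuals tend to zero by (S.9). Their total displacement from $f^1$ is $o(\|Y\|)$, so (S.7) completes the proof. ∎

## References

Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* **137**, 91–129.

Breheny, P. and Huang, J. (2011). Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *The Annals of Applied Statistics* **5**, 232–253.

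Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *The Annals of Statistics* **17**, 453–510.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* **22**, 60–65.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366. North-Holland, Amsterdam.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* **42**, 819–849.

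Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *The Annals of Statistics* **47**, 3069–3098.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.

Kong, D., Xue, K., Yao, F. and Zhang, H. H. (2016). Partially functional linear regression in high dimensions. *Biometrika* **103**, 147–159.

Liu, H., Yao, T., Li, R. and Ye, Y. (2017). Folded concave penalized sparse linear regression: Sparsity, statistical performance, and algorithmic theory for local solutions. *Mathematical Programming* **166**, 207–240.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* **16**, 559–616.

Mazumder, R., Friedman, J. H. and Hastie, T. (2011). SparseNet: Coordinate descent with nonconvex penalties. *Journal of the American Statistical Association* **106**, 1125–1138.

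Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications* **15**, 262–278.

Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *The Annals of Statistics* **41**, 2505–2536.

Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *The Annals of Statistics* **42**, 2164–2201.

Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statistica Sinica* **31**, 1101–1123.

Xue, K. and Yao, F. (2024). Inference on large-scale partially functional linear model with heterogeneous errors. *Statistica Sinica* **34**, 679–697.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* **38**, 894–942.

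Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* **27**, 576–593.

Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: Algorithm and theory. *The Annals of Statistics* **46**, 180–218.
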